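# WEIGHTED SUBSPACE RULES FOR ON-LINE PCA UNDER MONOTONE QUANTIZATION: STABILITY FOR ELLIPTICAL SOURCES AND THE CRITICAL EXPONENT p = 1

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With exact data, Tanaka's generalized weighted subspace rules are stable only at the ordered principal components. This theorem is extended to rules that see only quantized data. The quantizer is any nonzero, odd, nondecreasing function of at most linear growth, and no dither is used. The decoder uses a pseudo-inverse and, when only some components are tracked, a quantized residual. We prove that the theorem holds for all such quantizers, all weights, and all elliptical sources with positive density if and only if the exponent of the rules satisfies $p\le1$. For Gaussian scale mixtures it holds for every $p$. When at least two components are tracked, ellipticity is necessary in any class of symmetric sources closed under invertible linear maps. For $p=1$, a bounded quantizer, independent samples, and small polynomially decreasing steps, the on-line rules converge almost surely from every properly scaled orthogonal initial matrix. With the one-bit quantizer and all components tracked, the averaged iterates have $\pi^2/4$ times the asymptotic variance of unquantized PCA on Gaussian data.

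## 1. INTRODUCTION

Principal component analysis (PCA) seeks the leading eigenvectors of $R=\mathbb E[xx^T]$, where $x$ is a random vector in $\mathbb R^N$, $N\ge2$. Throughout, $R$ has eigenvalues $\lambda_0>\dots>\lambda_{N-1}>0$ and unit eigenvectors $\phi_i$. We write $P^*=[\phi_0,\dots,\phi_{K-1}]$ for the first $K\le N$ principal components (PCs).

An on-line rule updates an $N\times K$ matrix by
$$W(n+1)=W(n)+\beta_n\Delta W(n).\tag{1}$$
Let $y=W^Tx$ and $D=\mathrm{diag}[d_0,\dots,d_{K-1}]$, with $0<d_0<\dots<d_{K-1}$. Tanaka [1, 2] embedded the rules of Oja *et al.* [3] and Xu [4] in two families with a real exponent $p$:

- the generalized weighted subspace (GWS) rule,
$$\Delta W=xy^TD^{-p}-Wyy^TD^{1-p};\tag{2}$$
- its normalized version (GNWS), with the factor 2 as in [1, Eq. (13)],
$$\Delta W=2xy^TD^{-p}-Wyy^TD^{1-p}-xy^TW^TWD^{1-p}.\tag{3}$$

The main result of [1], its Theorem 2, says that $P^*D^{-1/2}$ is, up to column signs, the only stable fixed point of the associated ordinary differential equations (ODEs). The rules are then applied to backward adaptive coding, where the update must be computed from quantized data. The theorem does not cover that situation.

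Much more is now known for exact data, including global convergence of weighted flows [5, 6] and finite-sample rates for orthonormalized streaming PCA [7, 8]. For quantized data, Goyal, Zhuang and Vetterli [9] prove convergence results for Gaussian sources, using a scheme that diagonalizes a running correlation estimate. Mary and Slock [10] study such schemes at high rate. Dasgupta *et al.* [11] treat one component under unbiased stochastic rounding. Chi and Fu [12] recover a low-rank subspace from one-bit comparisons of random sketches. These results do not treat (2) and (3) under coarse deterministic quantization, where the error is biased, large, and dependent on $W$.

This paper determines when the stability theorem survives such quantization. We first show that, for elliptical sources, quantization neither moves nor creates full-rank fixed points. We next prove the stability theorem, which contains that of [1] as the case of the identity quantizer. For $p=1$ and bounded quantizers, we strengthen local stability of the ODE to almost sure convergence of (1) from every $W(0)$ with $W^T(0)W(0)=D^{-1}$. Finally, examples show that the restrictions on $p$ and on the source are needed.

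## 2. QUANTIZED WEIGHTED SUBSPACE RULES AND THEIR STABILITY

Two assumptions are in force in this section.

**(Q)** The function $Q:\mathbb R\to\mathbb R$ is odd, nondecreasing, not identically zero, and satisfies $|Q(t)|\le C(1+|t|)$. It acts on vectors entrywise.

**(E)** The source is elliptical: $x=R^{1/2}\xi$, where $\mathbb E[\xi\xi^T]=I$ and $\xi$ has a positive, rotation-invariant density.

Assumption (Q) covers the identity, rounding with any step, dead-zone quantizers, and $Q=\mathrm{sgn}$. Assumption (E) covers *Gaussian scale mixtures*, for which $\xi$ is a standard normal vector times an independent scalar $\tau>0$ with $\mathbb E\tau^2=1$.

For $W$ of full column rank, put $\Pi=I-W(W^TW)^{-1}W^T$ and
$$\hat y=D^{-1/2}Q(D^{1/2}y),\qquad \hat x=W(W^TW)^{-1}\hat y+\Pi\,Q(\Pi x).\tag{4}$$
The *quantized GWS and GNWS rules* are (2) and (3) with $\hat x,\hat y$ in place of $x,y$.

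Here $\hat y$ is as in [1], but $\hat x$ differs. The choice $\hat x=W\hat y$ in [1] does not return $x$ when quantization is removed, and it prevents the span of $W$ from moving. In (4), $Q=\mathrm{id}$ gives $\hat x=x$. If $K=N$, the residual term vanishes. If $K<N$, the quantized residual $Q(\Pi x)$ must also be transmitted.

Set $\theta=0$ for GWS and $\theta=1$ for GNWS, and define
$$A=D^{-1}=\mathrm{diag}[a_i],\qquad B=D^{1-p}=\mathrm{diag}[b_i],\qquad P=WD^{1/2},$$
$$G=P^TP,\qquad E=G-I,\qquad z=P^Tx,\qquad \hat z=Q(z).$$
Both rules then read $\Delta P=H(P,x)$, where
$$H(P,x)=\big(\hat x\hat z^TA-PA\hat z\hat z^T-\theta\,\hat x\hat z^TAE\big)B.$$
We need the exact and quantized correlations
$$M=P^TRP,\quad \hat M=\mathbb E[\hat z\hat z^T],\qquad \Omega=\Pi RP,\quad \hat\Omega=\mathbb E[Q(\Pi x)\hat z^T].$$
The ODE on full-rank matrices is $dP/dt=h(P):=\mathbb E\,H(P,x)$, that is,
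$$h(P)=\Big\{PG^{-1}\big(\hat MA-A\hat M-EA\hat M-\theta\hat MAE\big)+\Pi\hat\Omega A(I-\theta E)\Big\}B.\tag{5}$$

At each $P$, the map $H(\cdot,x)$ is continuous for almost every $x$. Indeed, $Q$ has countably many jumps, and a residual term $\Pi e_i\,Q(e_i^T\Pi x)$ tends to zero when $\Pi e_i\to0$, where $e_i$ is a coordinate vector. By dominated convergence, $h$, $\hat M$ and $\Pi\hat\Omega$ are continuous.

Also, $\hat M$ is positive definite. If $v^TQ(z)=0$ almost everywhere, reversing the sign of $z_i$ gives $v_iQ(z_i)=0$ almost everywhere, so $v_i=0$.

The analysis rests on the fact that quantization preserves the sign of a correlation. The formula below is an elliptical form of the identities of Plackett [13] and Price [14]; see [15] for monotonicity in the elliptical case. Let $\varrho^2=\xi_0^2+\xi_1^2$ and $T(w)=\Pr(\varrho^2>w)$.

**Lemma 1** *Let $\zeta,\zeta'$ be linearly independent linear functionals of $x$, with standard deviations $\sigma,\sigma'$ and correlation coefficient $\rho$. Then*
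$$\mathbb E[Q(\zeta)Q(\zeta')]=\int_0^\rho\!\iint T\!\left(\frac{s^2/\sigma^2-2cst/(\sigma\sigma')+t^2/\sigma'^2}{1-c^2}\right)\frac{dQ(s)\,dQ(t)\,dc}{2\pi\sqrt{1-c^2}}.\tag{6}$$
*Hence $\mathbb E[Q(\zeta)Q(\zeta')]=\kappa\,\mathbb E[\zeta\zeta']$ for a positive continuous function $\kappa(\sigma,\sigma',\rho)$. Moreover, (6) is $O(|\rho|)$ uniformly for bounded $\sigma,\sigma'$ and $|\rho|\le1/2$.*

*Proof.* Write $\rho=\cos\omega$ with $0<\omega<\pi$. The normalized pair has the law of $(\xi_0,\ \xi_0\cos\omega+\xi_1\sin\omega)$. Let $f(\xi_0^2+\xi_1^2)$ be the planar density.

Parametrize the line $\xi_0\cos\omega+\xi_1\sin\omega=t$ by $t(\cos\omega,\sin\omega)+v(-\sin\omega,\cos\omega)$. On this line, $\xi_0>s$ means $v<v_0=(t\cos\omega-s)/\sin\omega$. For smooth compactly supported $f$, differentiating the moving boundary gives
$$\frac{d}{d\omega}\Pr(\xi_0>s,\ \xi_0\cos\omega+\xi_1\sin\omega>t)=\int_{-\infty}^{v_0}vf(t^2+v^2)\,dv=-\frac{T(t^2+v_0^2)}{2\pi}.$$
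Here $t^2+v_0^2=(s^2-2st\cos\omega+t^2)/\sin^2\omega$. After integration from $\pi/2$ to $\omega$, the identity extends to every $f$ by $L^1$ approximation.

Away from its jumps, $Q(\zeta)$ equals $\int(1_{s<\zeta}-1_{s<0})\,dQ(s)$ plus a constant. The marginals do not depend on $\omega$, and $\mathbb E[Q(\zeta)Q(\zeta')]=0$ at $\omega=\pi/2$ by oddness. Fubini's theorem, which applies by linear growth, now gives (6).

Finally, $T$ is positive and continuous. For bounded $\sigma,\sigma'$ and $|c|$ bounded away from 1, the factor $T(\cdot)$ in (6) is at most $T(\epsilon(s^2+t^2))$ for some $\epsilon>0$. The integral of this bound against $dQ\,dQ$ is at most $C\,\mathbb E(1+\varrho)^2<\infty$. The remaining claims follow. ∎

By Lemma 1, $\hat M_{ij}$ has the sign of $M_{ij}$, and $\hat\Omega_{ij}$ has the sign of $\Omega_{ij}$. (If $\Pi e_i=0$, the last two both vanish.) Therefore
$$\Psi(P):=\sum_{i<j}(a_i-a_j)^2M_{ij}\hat M_{ij}+\sum_{i,j}a_j^2\,\Omega_{ij}\hat\Omega_{ij}\ \ge0,\tag{7}$$
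with equality exactly when $M$ is diagonal and $\Omega=0$. The second sum equals $\mathrm{tr}[A^2\Omega^T\Pi\hat\Omega]$, so $\Psi$ is continuous.

**Theorem 1** *For both quantized rules and every $p$, the full-rank fixed points are exactly the matrices $W=\bar PD^{-1/2}$, where the columns of $\bar P$ are orthonormal eigenvectors of $R$.*

*Proof.* Put $Y=A^{1/2}\hat MA^{1/2}$ and $F=A^{1/2}EA^{1/2}=W^TW-A$. The equation $P^Th=0$ becomes
$$YA-AY=FY+\theta YF.$$
If $\theta=1$, the left side is skew and the right side is symmetric, so both vanish. If $\theta=0$, then $YAY^{-1}=A+F$ is symmetric, so $Y^2$ commutes with $A$. Since $Y$ is positive definite and the $a_i$ are distinct, in both cases $Y$ is diagonal and $F=0$.

Now $h=0$ also gives $\Pi\hat\Omega=0$, so $\Psi=0$. Thus $G=I$, $M$ is diagonal, and $RP=PM$. The converse follows from (5) and Lemma 1. ∎

### 2.1. Stability of the Fixed Points

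The following is our main result. Below, $\Sigma$ denotes a diagonal matrix of signs.

**Theorem 2** *Assume (Q) and (E). For both quantized rules and every $K$ and $D$, the following hold.*

*(i) For every $p$, each full-rank fixed point not of the form $P^*\Sigma D^{-1/2}$ is unstable.*

*(ii) The points $P^*\Sigma D^{-1/2}$ are locally exponentially stable if $p\le1$. For Gaussian scale mixtures, this holds for every $p$.*

*Conversely, for each $p>1$ there are a source satisfying (E), a three-level quantizer, and a matrix $D$ for which no full-rank fixed point is stable.*

When $Q=\mathrm{id}$, the ODE depends on the source only through $R$. Taking a Gaussian source then recovers the theorem of [1] for all $p$.

*Proof.* Fix $\bar P$ with $R\bar P=\bar P\bar\Lambda$, where $\bar\Lambda=\mathrm{diag}[\sigma_i^2]$. Let $\Phi$ hold the remaining unit eigenvectors, with $R\Phi=\Phi\Lambda_\perp$. Write $P=\bar P+u$ and $u=\bar PX+\Phi U$. Using $\Omega=\Pi(RP-P\bar\Lambda)$, we have, up to $O(|u|^2)$,
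$$E=X+X^T,\qquad M=\bar\Lambda+\bar\Lambda X+X^T\bar\Lambda,\qquad \Omega=\Phi(\Lambda_\perp U-U\bar\Lambda).$$
Put $\mu_i=\mathbb E\,Q(\sigma_i\xi_0)^2$ and $\kappa_{ij}=\kappa(\sigma_i,\sigma_j,0)$. Then $\hat M_{ii}=\mu_i+o(1)$, and $\hat M_{ij}=\kappa_{ij}M_{ij}+o(|u|)$ for $i\ne j$.

If $\Phi^Te_i\ne0$, we likewise have $\hat\Omega_{ij}=\kappa'_{ij}\Omega_{ij}+o(|u|)$ with $\kappa'_{ij}>0$. Suppose instead that $\Phi^Te_i=0$, so that $\Pi e_i=O(|u|)$. If $\Pi e_i\neq0$, the correlation coefficient of $e_i^T\Pi x$ and $z_j$ is $O(|u|)$, because $|\Omega_{ij}|\le|\Pi e_i|\,\|\Omega\|$. By the last claim of Lemma 1, such an index contributes only $O(|u|^2)$ to $\Pi\hat\Omega$.

Substitution in (5) gives $h(\bar P+u)=Lu+o(|u|)$, where $L$ splits into blocks of three kinds.

*Diagonal entries.* Here $\dot X_{ii}=-2(1+\theta)a_ib_i\mu_iX_{ii}$, which is stable.

*Columns of $U$.* Here
$$\dot U_j=a_jb_jS_j(\Lambda_\perp-\sigma_j^2I)U_j,\qquad S_j=\sum_{i:\,\Phi^Te_i\neq0}\kappa'_{ij}\,\Phi^Te_ie_i^T\Phi .$$
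The matrix $S_j$ is positive definite. By Sylvester's law of inertia, this block has real nonzero eigenvalues, with the same signs as those of $\Lambda_\perp-\sigma_j^2I$.

*Pairs $i<j$.* Put $s=X_{ij}+X_{ji}$ and $m=\sigma_i^2X_{ij}+\sigma_j^2X_{ji}$. Define the positive numbers
$$c=(a_i-a_j)\kappa_{ij},\qquad v_i=a_i\mu_i+\theta a_j\mu_j,\qquad v_j=a_j\mu_j+\theta a_i\mu_i.$$
Then
$$\dot X_{ij}=-b_j(cm+v_js),\qquad \dot X_{ji}=b_i(cm-v_is).\tag{8}$$
The determinant and trace of this block are
$$\det=b_ib_jc\,(v_i+v_j)(\sigma_i^2-\sigma_j^2),\qquad \mathrm{tr}=-b_iv_i-b_jv_j+c\,(b_i\sigma_j^2-b_j\sigma_i^2).\tag{9}$$

Lyapunov's theorems on stability and instability by first approximation need only continuity of $h$ and the remainder $o(|u|)$. It therefore suffices to examine these blocks.

Suppose $\bar P$ is not of the form $P^*\Sigma$. Then either an unused eigenvalue exceeds some $\sigma_j^2$, or $\sigma_i<\sigma_j$ for some $i<j$. In either case a block has a positive eigenvalue. This proves (i).

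At $P^*\Sigma$, the $U$ blocks are stable and all determinants in (9) are positive. It remains to show that the traces are negative. If $p\le1$, then $b_i\le b_j$, and this is immediate.

For a Gaussian scale mixture, let $g(\sigma)=\sigma^{-2}\mathbb E[\zeta Q(\zeta)]$ with $\zeta\sim\mathcal N(0,\sigma^2)$. Integration by parts shows that $g(\sigma)$ is the integral of the density of $\zeta$ against $dQ$. Since $T(w)=\mathbb E\,e^{-w/(2\tau^2)}$, (6) gives
$$\kappa_{ij}=\mathbb E[\tau^2g(\tau\sigma_i)g(\tau\sigma_j)].$$
The function $\sigma^2g(\sigma)$ is nondecreasing, because $tQ(t)$ is nondecreasing in $|t|$. Also, $\sigma^2g(\sigma)^2\le\mathbb E\,Q(\zeta)^2$ by Cauchy–Schwarz. Hence
$$\kappa_{ij}\sigma_j^2\le\mathbb E[(\tau\sigma_i)^2g(\tau\sigma_i)^2]\le\mu_i .$$
Thus $cb_i\sigma_j^2<b_iv_i$, and the trace is negative for every $p$. This proves (ii). The converse is proved in Section 3.1. ∎

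### 2.2. Stability on the Manifold

We turn to the recursion (1) and the manifold $\mathcal S=\{W:W^TW=D^{-1}\}$. For the rest of Section 2, we add the following assumption.

**(O)** We have $p=1$, $Q$ is bounded, and the $x(n)$ are independent copies of $x$. The steps are $\beta_n=\beta(n+1)^{-\gamma}$ with $1/2<\gamma<1$. The initial matrix satisfies $\|W^T(0)W(0)-D^{-1}\|<1/d_{K-1}$ in spectral norm.

Every point of $\mathcal S$ is an admissible start, including the unstable fixed points.

**Theorem 3** *Assume (Q), (E) and (O). There is $\beta^*>0$, depending only on $N$, $D$, $\gamma$, $W(0)$ and $\sup|Q|$, such that for $0<\beta\le\beta^*$ the iterates of either rule stay in a fixed compact set of full-rank matrices, and*
$$\mathbb E\|W^T(n)W(n)-D^{-1}\|_F^2=O(\beta_n^2).$$

*Proof.* Recall that $F=W^TW-A$. Choose $r_0$ with $\|F(0)\|<r_0<a_{K-1}$. The set $\mathcal K=\{W:\|F\|\le r_0\}$ is compact and consists of full-rank matrices. On it, $\Delta W$ is bounded uniformly in $x$. Since $W^T\hat x=\hat y$,
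$$W^T\Delta W+\Delta W^TW=-(1+\theta)(\hat y\hat y^TF+F\hat y\hat y^T).$$
Thus, while $W(n)\in\mathcal K$,
$$F(n+1)=\Theta_nF(n)\Theta_n+O(\beta_n^2),\qquad \Theta_n=I-(1+\theta)\beta_n\hat y\hat y^T.$$
For small $\beta$ we have $0\preceq\Theta_n\preceq I$, so $\|F(n+1)\|\le\|F(n)\|+C\beta_n^2$. If also $C\sum\beta_n^2\le r_0-\|F(0)\|$, induction keeps every iterate in $\mathcal K$.

Next, $\|\Theta_nF\Theta_n\|_F^2\le\mathrm{tr}[F\Theta_nF]$, and $\mathbb E[\hat y\hat y^T]$ is uniformly positive definite on $\mathcal K$. Hence $f_n=(\mathbb E\|F(n)\|_F^2)^{1/2}$ satisfies
$$f_{n+1}\le(1-c\beta_n)f_n+C\beta_n^2$$
for some $c>0$. Since $\beta_n-\beta_{n+1}=o(\beta_n^2)$, induction gives $f_n=O(\beta_n)$. ∎

### 2.3. Convergence of the On-Line Rules

**Theorem 4** *Under the conditions of Theorem 3, both quantized rules converge almost surely to $P^*\Sigma D^{-1/2}$ for a random sign matrix $\Sigma$. The error is $O(n^{-\gamma/2})$ in probability.*

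To exclude the unstable points we need a nonconvergence result of the type due to Pemantle [16] and Brandière and Duflo [17]. Since $h$ need not be smooth, we prove a suitable version. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

**Lemma 2** *Let $\beta_n$ be as in (O). Let $u_n$ be adapted to a filtration $(\mathcal F_n)$ and satisfy*
$$u_{n+1}=u_n+\beta_n\big(Lu_n+r(u_n)+\varepsilon_{n+1}\big).\tag{10}$$
*Assume that $L$ has no eigenvalue on the imaginary axis, that $r(u)=o(|u|)$, and that the $\varepsilon_n$ are uniformly bounded martingale differences. Put $\Gamma_m=\{|u_n|\le\delta\text{ for all }n\ge m\}$.*

*(a) For small $\delta$ and large $m$, $\|u_n1_{\Gamma_m}\|_2=O(\sqrt{\beta_n})$.*

*(b) Suppose $\ell^TL=\nu\ell^T$ with $\nu>0$, and $\mathbb E[(\ell^T\varepsilon_{n+1})^2\mid\mathcal F_n]\ge c_0>0$ whenever $u_n$ lies in a fixed neighborhood of $0$. Then $\Pr(u_n\to0)=0$.*

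*Proof.* Let $t_n=\sum_{k<n}\beta_k$, and let $\pi_-,\pi_+$ be the stable and unstable spectral projections of $L$. For $n,k\ge m$, define
$$\mathcal G_{nk}=\prod_{j=k+1}^{n-1}(I+\beta_jL)\,\pi_-\quad(k<n),\qquad \mathcal G_{nk}=-\prod_{j=n}^{k}(I+\beta_jL)^{-1}\pi_+\quad(k\ge n).$$
For some $\alpha>0$ and all large $m$,
$$\|\mathcal G_{nk}\|\le Ce^{-4\alpha|t_n-t_k|},\qquad \frac{\beta_k}{\beta_n}\le e^{\alpha|t_n-t_k|},\qquad \sum_k\beta_ke^{-\alpha|t_n-t_k|}\le C.$$
The first bound follows by using Lyapunov norms on the two spectral subspaces. The second holds because $\log(\beta_n/\beta_{n+1})=o(\beta_n)$. Constants $C,c$ below do not depend on $m$, $\delta$ or $\eta$.

Put $v_n=\sum_{k\ge m}\beta_k\mathcal G_{nk}\varepsilon_{k+1}$. Since $\sum_k\beta_k^2\|\mathcal G_{nk}\|^2\le C\beta_n$, Burkholder's inequality gives $\|v_n\|_4\le C\sqrt{\beta_n}$.

Given $\eta>0$, choose $\delta$ so that $|r(u)|\le\eta|u|$ for $|u|\le\delta$. On $\Gamma_m$ the sequence is bounded. Solving (10) forward in its stable part and backward in its unstable part gives
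$$u_n-v_n=O(e^{-4\alpha(t_n-t_m)})+\sum_{k\ge m}\beta_k\mathcal G_{nk}r(u_k).$$
Therefore $q_n=\|(u_n-v_n)1_{\Gamma_m}\|_2/\sqrt{\beta_n}$ satisfies
$$q_j\le C_me^{-3\alpha t_j}+C\eta\sum_{k\ge m}\beta_ke^{-3\alpha|t_j-t_k|}(1+q_k).$$
The number $w_n=\sup_{j\ge m}q_je^{-2\alpha|t_j-t_n|}$ is finite, since $q_j=O(\beta_j^{-1/2})$. The last inequality yields $w_n\le C_me^{-2\alpha t_n}+C\eta(1+w_n)$. For small $\eta$, we obtain
$$\limsup_n q_n\le C\eta.\tag{11}$$
This proves (a).

For (b), take $\delta$ small enough for the variance bound to apply. Let $\Gamma_{m,n}=\{|u_k|\le\delta,\ m\le k\le n\}\in\mathcal F_n$, and put
$$Z_n=\frac{\ell^Tv_n}{\sqrt{\beta_n}}=-\frac1{\sqrt{\beta_n}}\sum_{k\ge n}\beta_k\prod_{j=n}^k(1+\nu\beta_j)^{-1}\,\ell^T\varepsilon_{k+1}.$$
Then $\mathbb E[Z_n\mid\mathcal F_n]=0$. For $k\ge n$ we have $\mathbb E[(\ell^T\varepsilon_{k+1})^21_{\Gamma_{m,n}}]\ge c_0\Pr(\Gamma_{m,k})\ge c_0\Pr(\Gamma_m)$. Using orthogonality and keeping the terms with $t_k-t_n\le1$, we get
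$$\|Z_n1_{\Gamma_{m,n}}\|_2^2\ge c\Pr(\Gamma_m).$$

Let $Z_n'$ be $\ell^Tu_n/\sqrt{\beta_n}$ clipped to $[-b,b]$. It is $\mathcal F_n$-measurable, so
$$\|(Z_n'-Z_n)1_{\Gamma_{m,n}}\|_2^2\ge c\Pr(\Gamma_m).$$
By the $L^4$ bound, replacing $\Gamma_{m,n}$ by $\Gamma_m$ changes the left side by $o(1)$. Clipping is 1-Lipschitz and changes $Z_n$ by at most $C/b$ in $L^2$. Thus (11) gives $\sqrt{c\Pr(\Gamma_m)}\le C\eta+C/b$. Letting $b\to\infty$ and then $m\to\infty$, we find $\Pr(u_n\to0)\le C\eta^2$. Since $\eta$ is arbitrary, (b) follows. ∎

*Proof of Theorem 4.* We use Brockett's function [5], $J[P]=\mathrm{tr}[AM]$. Note that
$$\mathrm{tr}[AM(\hat MA-A\hat M)]=\sum_{i<j}(a_i-a_j)^2M_{ij}\hat M_{ij}.$$
Let $\mathcal F_n$ be generated by $x(0),\dots,x(n-1)$. Equations (5) and (7) give
$$\mathbb E\big[J[P(n+1)]-J[P(n)]\mid\mathcal F_n\big]=2\beta_n\Psi(P(n))+O(\beta_n\|E(n)\|+\beta_n^2).$$
The function $J$ is bounded on the compact set of Theorem 3, and $\sum\beta_n\mathbb E\|E(n)\|<\infty$. Taking expectations and summing shows that the continuous function $\Psi_1=\Psi+\|E\|$ satisfies $\sum\beta_n\Psi_1(P(n))<\infty$ almost surely.

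The increments of $P(n)$ are $O(\beta_n)$. By uniform continuity, whenever $\Psi_1\ge2\epsilon$, it stays above $\epsilon$ over a stretch whose step sizes sum to a fixed positive amount. Hence $\Psi_1(P(n))\to0$. The zeros of $\Psi_1$ are the finitely many fixed points of Theorem 1. As the increments vanish, $P(n)$ converges to one of them.

For each fixed point $\bar P$, the sequence $u_n=P(n)-\bar P$ satisfies (10), with $\varepsilon_{n+1}=H(P(n),x(n))-h(P(n))$. Since $B=I$, (8) gives $\dot s=-(v_i+v_j)s$. The other eigenvalue of that block is $-c(\sigma_i^2-\sigma_j^2)$, and its eigenvector is the skew direction $s=0$. So all eigenvalues of $L$ are real and nonzero. Furthermore,
$$H(\bar P,x)=\bar P(\hat z\hat z^TA-A\hat z\hat z^T)+\Pi Q(\Pi x)\hat z^TA.\tag{12}$$

Suppose $\bar P$ is unstable. Take a left eigenvector $\ell$ for a positive eigenvalue, supported in one block.

- In a pair block, $\ell$ does not annihilate the skew direction. So $\ell^TH(\bar P,x)$ is a nonzero multiple of $\hat z_i\hat z_j$.
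- In a $U$ block, $\ell^TH(\bar P,x)=a_j\hat z_j\,v^TQ(\Pi x)$ for some nonzero $v$ in the range of $\Pi$. This is positive when $z_j$ is large and $\Pi x$ is near a large positive multiple of $v$.

In both cases the variance is positive by (E), and it remains bounded below near $\bar P$ by continuity. Lemma 2(b) excludes $\bar P$ as a limit. Lemma 2(a) gives the rate at the remaining points. ∎

Averaging in the manner of Polyak and Juditsky [18] improves the rate to $n^{-1/2}$. Let $\tilde P(n)=n^{-1}\sum_{k<n}P(k)$. This average is not fed back into the rule.

**Theorem 5** *In Theorem 4, suppose also that $Q=\mathrm{sgn}$, or $N\ge4$, or the source is a Gaussian scale mixture. Then $\sqrt n\,(\tilde P(n)\Sigma-P^*)$ converges in law to a centered Gaussian matrix $Z$. The matrix $P^{*T}Z$ is skew-symmetric. Its entries above the diagonal are independent, with variances*
$$\frac{\mathbb E[Q(\phi_i^Tx)^2Q(\phi_j^Tx)^2]}{\kappa(\sqrt{\lambda_i},\sqrt{\lambda_j},0)^2\,(\lambda_i-\lambda_j)^2}.\tag{13}$$

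*Proof.* We first show that $\kappa$ and $\sigma\mapsto\mathbb E\,Q(\sigma\xi_0)^2$ are locally Lipschitz. For $Q=\mathrm{sgn}$ this is clear, since (6) equals $(2/\pi)\arcsin\rho$.

In the other two cases, $\varrho^2$ has an independent factor with law $\mathrm{Beta}(1,N/2-1)$ or $\chi_2^2$, respectively. The logarithm of that factor has a bounded density. Hence so do $\log\varrho$ and $\log|\xi_0|$, and their tail functions are Lipschitz. The logarithm of the quadratic form in (6) is locally Lipschitz in $(\sigma,\sigma',c)$, uniformly in $(s,t)\ne0$. Since $Q$ is bounded and monotone, the claim follows. The expansion in Theorem 2 therefore has $r(u)=O(|u|^2)$.

Because $H(P\Sigma,x)=H(P,x)\Sigma$, it suffices to work on the events $\Gamma_m$ for $u_k=P(k)\Sigma-P^*$, with each deterministic $\Sigma$. Summing (10) over $m\le k<n$ gives
$$L\sum u_k=\sum\frac{u_{k+1}-u_k}{\beta_k}-\sum r(u_k)-\sum\varepsilon_{k+1}.$$
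By Lemma 2(a) and summation by parts, the first two sums on the right have $L^1$ norms $O(n^{\gamma/2})$ and $O(n^{1-\gamma})$ on $\Gamma_m$. Both are $o(\sqrt n)$.

The martingale differences $(\varepsilon_{k+1}-H(P^*,x(k)))1_{\Gamma_{m,k}}$ have variances tending to zero. This follows from the $L^2$ continuity of $H$ and the convergence $u_k1_{\Gamma_{m,k}}\to0$ in probability. Consequently,
$$\sqrt n\,(\tilde P(n)\Sigma-P^*)=-L^{-1}\frac1{\sqrt n}\sum_{k<n}H(P^*,x(k))+o(1)$$
in probability, and the central limit theorem applies.

By (8) and (12), the $X$ part of $-L^{-1}H(P^*,x)$ is skew, with entries $\hat z_i\hat z_j/(\kappa_{ij}(\lambda_j-\lambda_i))$. Different pairs are uncorrelated, because the law of $z$ is invariant under coordinate sign changes. This gives (13). ∎

## 3. EXAMPLES

### 3.1. Loss of Stability for p > 1

We prove the converse in Theorem 2. Take $N=K=2$, $R=\mathrm{diag}[1.21,\,1]$, and
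$$Q(t)=\mathrm{sgn}(t)\,1_{|t|>1}.\tag{14}$$
First let $\xi$ be uniform on the circle of radius $\sqrt2$. Then
$$\kappa_{01}=\frac{4\,T(1+1/1.21)}{2\pi\cdot1.1}=\frac{2}{1.1\pi},\qquad \mu_0=\frac2\pi\arccos\frac1{1.1\sqrt2}.$$
The arccosine is below $0.88$, while $1/1.1>0.90$. Hence $\kappa_{01}\lambda_1>\mu_0$.

Replace $\xi$ by $\sqrt{1-\epsilon^2}\,\xi+\epsilon\xi'$, with $\xi'$ independent and standard normal. This source satisfies (E), and the strict inequality persists for small $\epsilon$.

Now take $D=\mathrm{diag}[1/a,\,1]$. For either rule, the trace in (9) at $P^*\Sigma$ is
$$a^p(\kappa_{01}\lambda_1-\mu_0)+O(a+a^{p-1})\qquad(a\to\infty).$$
For any $p>1$ this is positive when $a$ is large. The ordered PCs are then unstable, and by Theorem 2(i) so are the other fixed points. ∎

### 3.2. Sources That Are Not Elliptical

The updates are even in $x$, so it is enough to consider sources for which $x$ and $-x$ have the same law. Assumption (E) is preserved by invertible linear maps. Apart from its density requirement, it describes the largest class with this property on which Theorem 2 can hold.

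**Proposition 1** *Let $x$ be symmetric with a finite nonsingular correlation matrix $R$. Let $K\ge2$, and let $Q$ be (14). Fix either rule, $p$ and $D$. Suppose that the ordered PCs give a fixed point for every source $Vx$, with $V$ invertible, whose correlation matrix has distinct eigenvalues. Then $R^{-1/2}x$ is rotation invariant.*

*Proof.* After a linear change of variables, assume $\mathbb E[xx^T]=I$. Take orthonormal $u,v$ and distinct $s,t>0$. Let $V$ have rows $u^T/s$ and $v^T/t$, completed by orthogonal rows of distinct small lengths. The two leading principal coefficients of $Vx$ are $u^Tx/s$ and $v^Tx/t$.

By (5), $\hat M$ is diagonal at a fixed point with $G=I$. Thus
$$\mathbb E[Q(u^Tx/s)\,Q(v^Tx/t)]=0.$$
We have
$$\int_0^\infty Q(w/s)\,ds=w,\qquad \int_0^\infty Q(w/t)\,\omega\cos(\omega t)\,dt=\sin(\omega w).$$
Fubini's theorem gives $\mathbb E[(u^Tx)\sin(\omega v^Tx)]=0$ for all $\omega$.

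As in Eaton's characterization [19], this says that the gradient of the characteristic function $\mathbb E\cos(w^Tx)$ is parallel to $w$. The characteristic function is therefore constant on spheres. ∎

### 3.3. Backward Adaptation with One Bit per Coefficient

Take $K=N$ and $Q=\mathrm{sgn}$, under the conditions of Theorem 3. The decoder receives $N$ bits per block and no side information. For every source satisfying (E), (13) becomes
$$\frac{\pi^2}{4}\cdot\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}.$$
For the eigenvectors of the unquantized sample correlation matrix, the same expression holds with $\mathbb E\xi_0^4/3$ in place of $\pi^2/4$, provided this moment is finite [20].

On Gaussian data, the one-bit rule thus loses a factor of about $2.47$ in variance, whatever the dimension and spectrum. When the kurtosis is finite and exceeds $3\pi^2/4\approx7.4$, it is asymptotically more accurate than unquantized sample PCA. Its iterates are also unchanged if each $x(n)$ is multiplied by an arbitrary positive number, so the conclusions tolerate any variation of local signal power.

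## 4. CONCLUSIONS

The stability theorem for generalized weighted subspace rules has been extended to odd monotone quantization with the decoder (4). It holds for all sources, quantizers and weights considered here exactly when $p\le1$. For Gaussian scale mixtures it holds for every $p$. At $p=1$, under (O) and with small steps, the on-line rules converge almost surely from the whole manifold $\mathcal S$. Convergence from all of $\mathcal S$ for $p\ne1$, the on-line recursion with unbounded quantizers, and finite-sample bounds are not settled here.
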